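\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathbf{Reg}_n}
\newcommand{\Rad}{\mathbf{Rad}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Comp}{\mathbf{Comp}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Parameter-Free Online Learning with Many Unknown Radii}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
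\maketitle

\begin{abstract}
A parameter-free online learner competes with every dilation of a hypothesis class almost as well as if it knew the right radius. We ask what happens when the comparator is a sum of hypotheses from $m$ arbitrary classes and all $m$ radii are unknown. The benchmark is the minimax regret of an oracle that is told the radii. Model selection over a grid of radius vectors loses a factor $\sqrt m$ against this oracle. We show that the worst-case price is
\[
\Theta\left((\log m)^{3/2}\big/\sqrt{\log\log m}\right).
\]
The upper bound holds for all classes, dimensions and horizons. The lower bound holds for supervised learning with the absolute loss, and it separates the online problem from its batch analogue, where the corresponding factor is $\sqrt{\log m}$. We also give an oracle-efficient meta-algorithm for classes with $\sqrt n$ rates, which loses a factor $O(\log m\log n)$ over $n$ rounds. Applications include oracle inequalities that hold for all group norms at once and for all unitarily invariant norms at once.
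\end{abstract}

\section{Introduction}

Many hypothesis sets are assembled from parts. An additive model has one component for each group of features, a multiple kernel predictor has one for each kernel, and a matrix may be the sum of a sparse part and a low-rank part. In each case we have classes $\W_1,\dots,\W_m$, and a model is specified by a vector $a\in\R_+^m$ of radii:
\[
\W(a)=a[1]\,\W_1+\dots+a[m]\,\W_m .
\]
A learner who knows $a$ can attain the minimax regret of $\W(a)$. How much is lost by a learner who does not?

For $m=1$ this is the basic problem of parameter-free online learning, and the loss is the square root of a logarithm of the radius \citep{MO14,OP16}. \citet{FKMS17} recast that problem as model selection. Their multi-scale experts algorithm adapts to an unknown class together with an unknown radius, such as the best of several kernels and the best ball for that kernel. In our notation, this covers the vectors $a$ with one nonzero entry.

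There are two standard ways to treat general $a$. One can discretize and give each radius vector its own expert. The grid has $e^{\Omega(m)}$ points, so the penalty carries a factor $\sqrt m$. Alternatively, one can run a parameter-free learner for each class and add the predictions \citep{Cut19}. This pays the sum of the complexities of the parts. That sum can exceed the complexity of $\W(a)$ by a power of $m$, because Nature may be unable to make all the parts hard at the same time.

We determine the optimal factor up to an absolute constant. It is
\[
\lambda_m:=\frac{(\log m)^{3/2}}{\sqrt{\log\log m}}.
\]
For every collection of $m$ classes, a single learner is within $O(\lambda_m)$ of the oracle for all $a$, apart from the usual term for one unknown scale (Theorem~\ref{thm:oracle}). For some collections no learner does better (Theorem~\ref{thm:lower}). The learner that attains this rate is defined through a minimax value and need not be efficient. We therefore also give an explicit meta-algorithm. It runs $O(\log n)$ sub-algorithms at a time and loses a factor $O(\log m\log n)$ (Theorem~\ref{thm:efficient}).

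\subsection{Preliminaries}

\paragraph{Notation.} The $j$th coordinate of a vector $a$ is $a[j]$. Inequalities, absolute values and powers of vectors are taken coordinatewise. Logarithms are natural and $m\ge3$. The letters $C,c$ and the notation $O(\cdot)$ refer to absolute constants. The variables $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and $\F_t=\sigma(\epsilon_{1:t})$.

\paragraph{Setup and goals.} Let $\G=-\G$ be a set of gradients that spans a real vector space. A hypothesis is a linear functional on this space. A \emph{class} is a set $\W$ of hypotheses with $0\in\W$ and $\sup_{w\in\W,g\in\G}|\ip wg|<\infty$. In each of $n$ rounds the learner picks a hypothesis $w_t$, which need not lie in any given class, and Nature then picks $g_t\in\G$. The learner knows $n$, $\G$ and the classes. Its regret is
\[
\Reg(w)=\sum_{t=1}^n\ip{w_t-w}{g_t}.
\]
By linearization, this game covers online convex optimization and supervised learning with convex Lipschitz losses.

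A \emph{tree} is a $\G$-valued process $(g_t)$ in which $g_t$ is a function of $\epsilon_{1:t-1}$. We write $M_t=\sum_{s\le t}\epsilon_sg_s$. The sequential Rademacher complexity \citep{RST15} is
\[
\Rad_n(\W)=\sup_{\text{trees}}\ \E\sup_{w\in\W}\ip w{M_n}.
\]
The minimax regret against $\W$ lies between $\Rad_n(\W)$ and $2\Rad_n(\W)$. Given classes $\W_1,\dots,\W_m$, we put
\[
\Comp(a)=\Rad_n(\W(a)),\qquad \|\mu\|_j=\sup_{w\in\W_j}|\ip w\mu| .
\]
Our goal is one learner whose regret against $\W(a)$ is comparable to $\Comp(a)$ for every $a\in\R^m_+$.

\section{Model Selection over Radius Vectors}

\subsection{The price of many radii}

The difficulty is already present among radius vectors of equal complexity. We need to compare the complexity of a union $\bigcup_{a\in A}\W(a)$ with that of its most complex member.

In the batch setting the sequence $g_{1:n}$ does not depend on the signs, and the comparison is easy. Kahane's inequality $(\E\|M_n\|_j^p)^{1/p}\le C\sqrt p\,\E\|M_n\|_j$, with $p=\log m$, gives
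\[
\E\max_j\frac{\|M_n\|_j}{\E\|M_n\|_j}=O(\sqrt{\log m}).
\]
So the union costs a factor $O(\sqrt{\log m})$, which is tight for $m$ experts. On a tree, Kahane's inequality fails. The tree can use early signs to decide which classes to attack later, and it can revise this decision for different classes at different times. Our main technical result limits what it can gain in this way.

\begin{theorem}[Maximal inequality]\label{thm:max}
For all classes $\W_1,\dots,\W_m$, all $n$, and all nonempty $A\subseteq\R_+^m$,
\[
\Rad_n\Big(\bigcup_{a\in A}\W(a)\Big)\le C\lambda_m\,\sup_{a\in A}\Comp(a).
\]
\end{theorem}

The proofs of all numbered statements are in Appendix~\ref{app}. For Theorem~\ref{thm:max} we follow the conditional expectation $a_t$ of the best radius vector in hindsight. With high probability, each coordinate of this martingale changes by a factor $(\log m)^{1/8}$ at most $K=O(\log m/\log\log m)$ times. We arrange these times, for all coordinates together, in a dyadic system with $S=O(\log m)$ levels. A potential argument then charges the gain on each dyadic interval to an adversary who faces fixed radii. The total charge is $O(S\sqrt K)=O(\lambda_m)$.

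A one-dimensional parameter-free learner takes care of the overall scale, which gives the following bound.

\begin{theorem}[Oracle inequality for all radii]\label{thm:oracle}
For all classes $\W_1,\dots,\W_m$, all $n$ and all $\delta>0$, there is a deterministic learner with
\begin{equation}\label{eq:oracle}
\Reg(w)\le\delta+C\,\Comp(a)\left(\lambda_m+\sqrt{\log\big(1+\Comp(a)/\delta\big)}\right)
\qquad\forall a\in\R_+^m,\ \forall w\in\W(a).
\end{equation}
\end{theorem}

Section~\ref{sec:sup} shows that $\lambda_m$ cannot be improved in either theorem.

\subsection{Online convex optimization}\label{sec:oco}

In convex optimization one usually has an algorithm with $\sqrt n$ regret for each fixed radius vector, for instance Mirror Descent with a suitable regularizer. We now combine such algorithms as black boxes.

\begin{assumption}\label{ass}
Each $\W_j$ is symmetric and has an oracle that returns a maximizer of $\ip\cdot\mu$ over $\W_j$. There is a norm $V$ on $\R^m$, with $V(b)\le V(b')$ whenever $|b|\le|b'|$, such that:
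\begin{enumerate}
\item For each $b\ge0$ and $k\le n$, a deterministic sub-algorithm $\textsc{Alg}(b,k)$ has regret at most $V(b)\sqrt k$ against $\W(b)$ over $k$ rounds. Its predictions satisfy $|\ip wg|\le V(b)$ for all $g\in\G$.
\item $V(b)^2+V(b')^2\le V(b+b')^2$ for all $b,b'\ge0$.
\end{enumerate}
\end{assumption}

The second condition holds for weighted $\ell_p$ norms with $1\le p\le2$. Up to a constant, it also holds for the optimal regret coefficients of any collection of classes.

\begin{proposition}\label{prop:free}
Let the classes be symmetric and nonzero, and suppose that $V_\star(b)=\sup_k\Rad_k(\W(b))/\sqrt k$ is finite for all $b\ge0$. Then conditions 1 and 2 can be met with $V\le10V_\star$ on $\R^m_+$.
\end{proposition}

We rescale the classes so that $V(e_j)=1$ for all $j$, and define
\[
\mathcal K=\{a:\ a\ge\one/m,\ V(a)\le2\},\qquad \mathcal R(a)=V\big(a^{1+1/\log m}\big)^2 .
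\]
Algorithm~\ref{alg} selects radii by penalized empirical risk minimization over $\mathcal K$. It starts a new sub-algorithm for each \emph{change} in the radii over a dyadic interval. It also bets against its own past minimizers. Whenever the radii move a lot while the penalized optimum grows little, these bets earn enough to pay for the movement.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}
\Procedure{DyadicRadii}{$\textsc{Alg},V,\Lambda$}\Comment{$h=\lceil\log_2n\rceil$.}
\For{$t=0,\dots,n-1$}
\State Let $\mu_t=-\sum_{s\le t}g_s$, and find $u_{t,j}\in\W_j$ with $\ip{u_{t,j}}{\mu_t}=\|\mu_t\|_j$ for each $j$.
\State Let $a_t$ maximize $\sum_ja[j]\|\mu_t\|_j-\Lambda\mathcal R(a)$ over $\mathcal K$, and let $v_t=\sum_ja_t[j]u_{t,j}$.
\If{$t=0$} start a copy of $\textsc{Alg}(a_0,n)$.
\Else{} start a copy of $\textsc{Alg}(|a_t-a_{t-\ell}|,\min\{\ell,n-t\})$, where $\ell$ is the largest power of $2$ dividing $t$.
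\EndIf
\State Predict $w_{t+1}=2\cdot(\text{sum of the predictions of the running copies})-\frac1h\sum_{i=0}^{h-1}v_{2^i\lfloor t/2^i\rfloor}$.
\State Observe $g_{t+1}$ and pass it to the running copies.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:efficient}
Let $n\ge2$ and $\delta>0$, and suppose Assumption~\ref{ass} holds. Run Algorithm~\ref{alg} with a suitable $\Lambda=\Theta(\sqrt n\log n\log m)$, and rescale its predictions as in Lemma~\ref{lem:scale}. Then
\[
\Reg(w)\le\delta+C\,V(a)\sqrt n\,\log n\left(\log m+\sqrt{\log(1+V(a)n/\delta)}\right)
\qquad\forall a\in\R^m_+,\ \forall w\in\W(a).
\]
Each round uses $O(\log n)$ sub-algorithm updates, $m$ oracle calls, and one concave maximization in $m$ variables.
\end{theorem}

We next apply Theorem~\ref{thm:oracle} to large families of norms. In both applications $\G$ is any bounded set with $\G=-\G$, and $B_N$ is the unit ball of a norm $N$.

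\paragraph{Application 1: All group norms.} Split $w\in\R^d$ into blocks $w^1,\dots,w^m$. Give block $j$ an arbitrary norm $\|\cdot\|_{(j)}$ and let $\W_j$ be its unit ball. Consider all norms of the form
\[
N(w)=\phi\big(\|w^1\|_{(1)},\dots,\|w^m\|_{(m)}\big),
\]
where $\phi$ is a monotone norm. Taking $a[j]=\|w^j\|_{(j)}$ gives $w\in\W(a)\subseteq N(w)B_N$ for every such $N$. Hence one learner satisfies \eqref{eq:oracle} with
\begin{equation}\label{eq:bestnorm}
\inf_N\ N(w)\,\Rad_n(B_N)
\end{equation}
in place of $\Comp(a)$. Not knowing the outer norm $\phi$ costs a factor $O(\lambda_m)$.

\paragraph{Application 2: All symmetric and unitarily invariant norms.} Let $d\ge4$ and $m=\lfloor\log_2d\rfloor+1$. Let $\W_j\subset\R^d$ be the convex hull of the vectors with $2^{j-1}$ entries in $\{\pm1\}$ and all other entries zero. Its support function is $\mathrm{top}_{2^{j-1}}$, where $\mathrm{top}_k$ is the sum of the $k$ largest magnitudes.

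Let $w^*$ be the decreasing rearrangement of $|w|$, extended by zeros. The convex hull of the signed permutations of $w$ has support function $\sum_k(w^*[k]-w^*[k+1])\,\mathrm{top}_k$. For $2^{j-1}\le k<2^j$ we have $\mathrm{top}_k\le2\,\mathrm{top}_{2^{j-1}}\le2\,\mathrm{top}_k$. So the choice $a[j]=2(w^*[2^{j-1}]-w^*[2^j])$ gives
\[
w\in\W(a)\subseteq2N(w)B_N
\]
for every norm $N$ that is invariant under signed permutations. We obtain \eqref{eq:oracle} with the benchmark \eqref{eq:bestnorm}, now taken over all symmetric norms, and with $\lambda_m=O((\log\log d)^{3/2})$. By von Neumann's trace inequality, the same argument applied to singular values covers all unitarily invariant norms on $\R^{d\times d}$. The corresponding results of \citet[Theorem 4]{FKMS17} and \citet{Cut19} cover the one-parameter family of $p$-norms, with efficient algorithms.

\subsection{Supervised learning}\label{sec:sup}

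Let $\W_1,\dots,\W_m$ be classes of real functions on a set $\X$, and let the loss be convex and $1$-Lipschitz in the prediction. We take $\G=\{se_x:x\in\X,\ |s|\le1\}$, with $\ip f{e_x}=f(x)$. Then $\Rad_n$ is the usual sequential Rademacher complexity of a function class, and Theorem~\ref{thm:oracle} is an oracle inequality for additive models with arbitrary nonlinear components. It is tight in this setting.

\begin{theorem}[Lower bound]\label{thm:lower}
For every sufficiently large $m$, there are a finite set $\X$, finite classes $\W_1,\dots,\W_m\subset\R^\X$ and a finite set $A\subset\R^m_+$ such that the following hold for all $n\ge m$.
\begin{enumerate}
\item For each $a\in A$, the functions in $\W(a)$ take values in $[-1,1]$, and $\Comp(a)\le6\sqrt n$.
\item For the absolute loss with labels $\pm1$, every randomized learner has expected regret at least $c\lambda_m\sqrt n$ against $\bigcup_{a\in A}\W(a)$ on some fixed sequence of examples.
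\end{enumerate}
\end{theorem}

On this instance the oracle has regret at most $12\sqrt n$, and Theorem~\ref{thm:oracle} with $\delta=\sqrt n$ gives $O(\lambda_m\sqrt n)$. So Theorems~\ref{thm:max} and~\ref{thm:oracle} have the optimal dependence on $m$.

The construction has $R$ stages of length $T$. Within a stage, the comparator is a sum of $T$ functions shaped like the rows of a Hilbert matrix, and this gains a factor $\log T$. An error-correcting code ties each function to the history. As a result, a fixed model $\W(a)$ has only the complexity of a single stage, and this gains a further factor $\sqrt R$. The code needs an alphabet of size $\mathrm{polylog}(T)$ in each stage, so $m=\mathrm{poly}(T)$ classes support $R\asymp\log T/\log\log T$ stages.

\section{Discussion and Further Directions}

\paragraph{Related work.} Multi-scale aggregation was introduced by \citet{FKMS17} and \citet{BDHN17}, and refined by \citet{CLW21}. \citet{Cut19} combines parameter-free learners by addition, and \citet{GMS26} select from a finite portfolio of mirror maps. Used for model selection, these methods have penalties that grow with the logarithm of the number of models, which is linear in $m$ for a grid of radii. \citet{FRS15} prove an oracle inequality in terms of $\Rad_n$ for a nested one-parameter family. Their factor $\log^{3/2}n$ comes from an entropy integral and has a different origin from $\lambda_m$.

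When all the $\W_j$ are Hilbert balls, adding up the data-dependent learners of \citet{CO18} already matches the oracle up to logarithmic factors. The reason is that in this case the regret for class $j$ is governed by $(\sum_t\|g_t\|_j^2)^{1/2}$, and these quantities, weighted by $a$, sum to $O(\Comp(a))$. For general classes we know of no earlier guarantee with a polylogarithmic factor, and of no earlier lower bound above $\sqrt{\log m}$.

Several of our tools are borrowed. The dyadic decomposition goes back to the Rademacher--Menshov inequality, and appears in online learning as geometric covering \citep{DGS15}. The Hilbert matrix is the classical example for the logarithm lost in such decompositions \citep{KP70}. Following the posterior mean of a hindsight optimum is a common minimax device. \citet{KMPS26} use it for online problems with norm objectives, where they control its coordinatewise maximum. Our use of superadditivity together with convexity is modeled on the factorization argument of \citet{Pis86}. Replacing a step of a tree by a random walk is also standard \citep{BPS09,GSJ24}.

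\paragraph{Computational efficiency.} Theorem~\ref{thm:efficient} loses $\log m\log n$ where $\lambda_m$ is achievable. We do not know whether an oracle-efficient method can attain $\lambda_m$, or any polylogarithmic factor that is free of $n$.

\paragraph{Particular families.} The classes in Theorem~\ref{thm:lower} are built for the purpose. The theorem does not say that $\lambda_m$ is the right price for a given family, such as the one in Application~2. It would be useful to know which geometric conditions on the classes restore the batch price $\sqrt{\log m}$.

\appendix
\section{Proofs}\label{app}

\subsection{The maximal inequality}

For $y\in\R^m_+$ write
\[
\|\mu\|_y=\sum_jy[j]\|\mu\|_j,\qquad \nu(y)=\sup_{\text{trees}}\E\|M_n\|_y .
\]
The function $\nu$ is monotone and sublinear. Since $0\in\W_j$ and $\G=-\G$, we have $\nu(y)\le2\Comp(y)$. By optional stopping, for any tree and any stopping times $\sigma\le\sigma'\le\sigma+n$,
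\begin{equation}\label{eq:restart}
\E\big[\|M_{\sigma'}-M_\sigma\|_y\mid\F_\sigma\big]\le\nu(y).
\end{equation}
The next lemma is the charging argument. We prove it after the theorem.

\begin{lemma}\label{lem:pack}
Fix a tree and a martingale $(a_t)_{t\le n}$ with positive coordinates and $\nu(a_t)\le1$. For each $I$ in a finite index set, let $\sigma_I\le\sigma'_I\le n$ be stopping times and let $\beta_I\in\R^m_+$ be $\F_{\sigma_I'}$-measurable. Suppose that, for constants $S,q,N>0$ and on every path,
\[
\sum_I(\sigma'_I-\sigma_I)\le Sn,\qquad
\beta_I\le q\,a_{\sigma_I}\ \ \forall I,\qquad
\sum_I\frac{\E[\beta_I[j]\mid\F_{\sigma_I}]}{a_{\sigma_I}[j]}\le N\ \ \forall j .
\]
Then $\E\sum_I\|M_{\sigma_I'}-M_{\sigma_I}\|_{\beta_I}\le4\sqrt{qSN}+2qS$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Fix a tree. By homogeneity it suffices to show that $\E\|M_n\|_\alpha=O(\lambda_m)$ for every $\F_n$-measurable $\alpha\in\R_+^m$ with $\nu(\alpha)\le1$.

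Classes with $\nu(e_j)=0$ contribute nothing, so we omit them. We rescale the others so that $\nu(e_j)=1$. At the cost of a factor $2$, replace $\alpha$ by $(\alpha+\one/m)/2$. The martingale $a_t=\E[\alpha\mid\F_t]$ then satisfies
\[
\nu(a_t)\le1,\qquad \tfrac1{2m}\le a_t[j]\le1,\qquad a_{t+1}\le2a_t .
\]
The last inequality holds because $a_t$ is the average of the two possible values of $a_{t+1}$.

\medskip\noindent\textbf{Epochs.}
Put $Q=\max\{16,(\log m)^{1/8}\}$ and $K=\lceil8\log m/\log Q\rceil$. For each $j$ let $\tau_{j,0}=0$. Let $\tau_{j,k+1}$ be the first $t>\tau_{j,k}$ with $a_t[j]/a_{\tau_{j,k}}[j]\notin(1/Q,Q)$, or $n$ if there is none.

The ratio $Z=a_{\tau_{j,k+1}}[j]/a_{\tau_{j,k}}[j]$ has conditional mean $1$. On the event $\{\tau_{j,k+1}<n\}$ it satisfies $\sqrt Z\le(1+Z)/\sqrt Q$. Hence
\[
\E\big[\sqrt Z\,\one\{\tau_{j,k+1}<n\}\mid\F_{\tau_{j,k}}\big]\le2/\sqrt Q\le Q^{-1/4}.
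\]
The product of the first $K$ ratios is at least $1/(2m)$. Iterating the last bound therefore gives
\begin{equation}\label{eq:epochs}
\Pp(\tau_{j,K}<n)\le\sqrt{2m}\,Q^{-K/4}\le1/m .
\end{equation}

\medskip\noindent\textbf{A common dyadic system.}
Let $T_0=0$. Let $T_{i+1}$ be the smallest of the times $\tau_{j,k}$, over all $j$ and all $k\le K$, that exceeds $T_i$, or $n$ if there is none. These are stopping times, and $T_i=n$ for $i>mK$.

Let $2^h$ be the least power of two above $mK$, and put $S=h+1=O(\log m)$. For each dyadic interval of integers $I=[u,v)\subseteq[0,2^h)$, set $\sigma_I=T_u$ and $\sigma_I'=T_v$. There are $S$ levels, so $\sum_I(\sigma'_I-\sigma_I)=Sn$.

\medskip\noindent\textbf{Pieces.}
Fix $j$ and $k<K$ with $\tau_{j,k}<n$, and write $\tau_{j,k}=T_u$. Partition $[u,2^h)$ into maximal dyadic intervals, of which there are at most $S$. For each $I$ in this partition with $\sigma_I<\tau_{j,k+1}$, we say that $I$ \emph{provides $j$ with the piece}
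\[
\big(\sigma_I,\ \min\{\sigma_I',\tau_{j,k+1}\}\big].
\]
Since $\tau_{j,k}\le\sigma_I<\tau_{j,k+1}$, a given $I$ provides $j$ with at most one piece, and whether it does is known at time $\sigma_I$. The pieces of $j$ tile $(0,\tau_{j,K}]$, and there are at most $KS$ of them.

List the pieces of $j$ in order as $(s_0,s_1],(s_1,s_2],\dots$, and put $s_i=\tau_{j,K}$ after the last one. The $s_i$ are stopping times. The ratios $Z_i=a_{s_{i+1}}[j]/a_{s_i}[j]$ have conditional mean $1$. Each piece lies within one epoch and $a_{t+1}\le2a_t$, so $Z_i\le2Q^2$.

\medskip\noindent\textbf{Large ratios are rare.}
Let $\rho_i=\E[Z_i\one\{Z_i>4\}\mid\F_{s_i}]$. We have $\sqrt z=\frac{1+z}2-\frac{(\sqrt z-1)^2}2$, and the subtracted term is at least $z/8$ when $z>4$. Therefore
\[
\E[\sqrt{Z_i}\mid\F_{s_i}]\le1-\rho_i/8\le e^{-\rho_i/8},
\qquad\text{and so}\qquad
\E\prod_i\sqrt{Z_i}\,e^{\rho_i/8}\le1 .
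\]
As $\prod_iZ_i\ge1/(2m)$, Markov's inequality gives
\[
\Pp\Big(\sum_i\rho_i>16\log m\Big)\le\sqrt{2m}/m^2\le1/m .
\]
\emph{Retain} piece $i$ if $\rho_0+\dots+\rho_i\le16\log m$. This is decided at time $s_i$. The retained pieces of $j$ tile $(0,\zeta_j]$ for a stopping time $\zeta_j$. By \eqref{eq:epochs} and the last display, $\Pp(\zeta_j<n)\le2/m$. Using $\alpha[j]\le1$ and \eqref{eq:restart}, we get
\[
\E\sum_j\alpha[j]\,\|M_n-M_{\zeta_j}\|_j\le\sum_j\Pp(\zeta_j<n)\le2 .
\]

\medskip\noindent\textbf{Charging the retained pieces.}
Let $E_{I,j}\in\F_{\sigma_I}$ be the event that $I$ provides $j$ with a retained piece. Let $e=e_{I,j}$ be the right endpoint of that piece, with $e=\sigma_I$ off this event. Then $e\le\sigma'_I$ is a stopping time. Conditioning on $\F_e$ and then applying Jensen's inequality,
\[
\E\big[\one_{E_{I,j}}\alpha[j]\,\|M_e-M_{\sigma_I}\|_j\big]
=\E\big[\one_{E_{I,j}}a_e[j]\,\|M_e-M_{\sigma_I}\|_j\big]
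\le\E\big[\one_{E_{I,j}}a_e[j]\,\|M_{\sigma'_I}-M_{\sigma_I}\|_j\big].
\]
Split the weight $\one_{E_{I,j}}a_e[j]$ as $\beta_I[j]+\tilde\beta_I[j]$. Here $\beta_I[j]$ is the part on which $a_e[j]\le4a_{\sigma_I}[j]$, and $\tilde\beta_I[j]$ is the rest.

Lemma~\ref{lem:pack} applies to $(\beta_I)$ with $q=4$ and $N=KS$, because each piece contributes at most $1$ to the third sum in its hypothesis. It applies to $(\tilde\beta_I)$ with $q=2Q^2$ and $N=16\log m$, because retained piece $i$ contributes $\rho_i$. By the triangle inequality,
\[
\E\|M_n\|_\alpha\le2+O\big(S\sqrt K\big)+O\big(Q\sqrt{S\log m}+Q^2S\big)
=O(\lambda_m)+O\big((\log m)^{5/4}\big)=O(\lambda_m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
A \emph{run} is an infinite tree together with a stopping time $\tau$ of finite mean. For $\kappa>0$ define
\begin{equation}\label{eq:Phi}
\Phi_\kappa(y)=\sup_{\text{runs}}\E\big[\|M_\tau\|_y-\kappa\tau\big].
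\end{equation}
This is the value to an adversary who faces the fixed radii $y$ and pays $\kappa$ per round. It is nonnegative, monotone and convex in $y$. We take $\Phi=\Phi_{2/n}$. Cutting a run into blocks of length $n$ and using \eqref{eq:restart} gives
\[
\E\|M_\tau\|_y\le\nu(y)\sum_{k\ge0}\Pp(\tau>kn)\le\nu(y)(1+\E\tau/n).
\]
Thus $0\le\Phi\le2$ on the convex set $\mathcal D=\{y\ge0:\nu(y)\le2\}$.

\medskip\noindent\textbf{Two operations on runs.}
To \emph{stretch} a run by an integer $r\ge1$, repeat each of its gradients until the signs drawn for that gradient sum to $\pm r$, and then branch on the sign of the sum. This multiplies the final sum by $r$ and the expected length by $r^2$.

To \emph{concatenate} two runs with final sums $X$ and $X'$, follow the first by an independent copy of the second or of its negative. For every $j$,
\[
\tfrac12\big(\|X+X'\|_j+\|X-X'\|_j\big)\ge\max\{\|X\|_j,\|X'\|_j\}.
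\]
Let $\beta$ be any function of the first run with $0\le\beta\le y$. By independence, one of the two choices of sign satisfies
\begin{equation}\label{eq:concat}
\E\|X\pm X'\|_y\ge\E\|X\|_\beta+\E\|X'\|_{y-\E\beta}.
\end{equation}

\medskip\noindent\textbf{One interval.}
Let $y\in\mathcal D$. Consider a run of bounded length $\tau$ with final sum $X$, and a function $\beta$ of this run with $0\le\beta\le qy$. Put $b=\E\beta$. Stretch the run by $r$, and concatenate it with a nearly optimal run for $y-b/q$. Applying \eqref{eq:concat} with $\beta/q$ gives
\[
\Phi(y)\ge\frac rq\,\E\|X\|_\beta-\frac{2r^2}n\,\E\tau+\Phi(y-b/q).
\]
If $y+b/N\in\mathcal D$, convexity along the direction $b$ now yields
\begin{equation}\label{eq:step}
N\big(\Phi(y+b/N)-\Phi(y)\big)\ge q\big(\Phi(y)-\Phi(y-b/q)\big)\ge r\,\E\|X\|_\beta-\frac{2qr^2}n\,\E\tau .
\end{equation}

\medskip\noindent\textbf{All intervals.}
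Let $b_I=\E[\beta_I\mid\F_{\sigma_I}]$, and define
\[
y_t[j]=a_t[j]\Big(1+\frac1N\sum_{I:\,\sigma_I<t}\frac{b_I[j]}{a_{\sigma_I}[j]}\Big),
\qquad
y_t^+=y_t+\frac1N\sum_{I:\,\sigma_I=t}b_I .
\]
By hypothesis $a_t\le y_t\le y_t^+\le2a_t$, so these vectors lie in $\mathcal D$. Moreover $\E[y_{t+1}\mid\F_t]=y_t^+$, and hence $\E\Phi(y_{t+1})\ge\E\Phi(y_t^+)$.

Conditionally on $\F_t$, pass from $y_t$ to $y_t^+$ by adding the vectors $b_I/N$ one at a time. At each addition the current vector $y$ is at least $a_t$, so $\beta_I\le qy$. Thus \eqref{eq:step} applies to the subtree at the current node, stopped at $\sigma_I'$. Let $\Gamma$ be the expectation to be bounded. Summing over $t$ and $I$ gives
\[
2N\ge N\big(\E\Phi(y_n^+)-\Phi(y_0)\big)\ge r\Gamma-2qr^2S .
\]
So $\Gamma\le2N/r+2qrS$, and the choice $r=\lceil\sqrt{N/(qS)}\,\rceil$ proves the lemma.
\end{proof}

\subsection{The oracle inequality}

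\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\U$ be the union of the classes $\W(a)$ with $\Comp(a)\le1$. Take $u\in\U$ and $g\in\G$. The constant tree $g$, the hypotheses $0$ and $u$, and Khintchine's inequality give
\[
1\ge|\ip ug|\;\E\Big(\sum_{t\le n}\epsilon_t\Big)_+\ge|\ip ug|\sqrt{n/8}.
\]
By Theorem~\ref{thm:max} and Lemma~\ref{lem:relax} below, some learner has regret $O(\lambda_m)$ against $\U$ and satisfies $|\ip{w_t}g|\le\sqrt{8/n}$. Now apply Lemma~\ref{lem:scale} with $\rho=\Comp(a)$, noting that $\W(a)\subseteq\rho\,\U$.
\end{proof}

The two lemmas are standard, and we include proofs of the forms we need. The first is a relaxation argument \citep{RSS12}. The second combines the reduction of \citet{CO18} with a one-dimensional bound of the type in \citet{MO14}.

\begin{lemma}\label{lem:relax}
Let $\U$ be a class with $|\ip ug|\le L$ on $\U\times\G$. Some deterministic learner has regret at most $2\Rad_n(\U)$ against $\U$ and satisfies $|\ip{w_t}g|\le L$ for all $g\in\G$.
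\end{lemma}

\begin{proof}
Let $\Rel_t(\mu)=\sup_{\text{trees}}\E\sup_{u\in\U}\ip u{\mu+2M_{n-t}}$ and $\mu_t=-\sum_{s\le t}g_s$. The function $\Rel_t$ is finite and convex, so by the Hahn--Banach theorem it has a subgradient $w_t$ at $\mu_{t-1}$. The learner plays $w_t$. Adding an element of $\G$ to the argument changes $\Rel_t$ by at most $L$, so $|\ip{w_t}g|\le L$.

The function $B(x)=\Rel_t(\mu_{t-1}+x)-\Rel_t(\mu_{t-1})-\ip{w_t}x$ is convex and nonnegative, and $B(0)=0$. Hence $B(-g_t)\le\frac12(B(2g_t)+B(-2g_t))$. This gives
\[
\ip{w_t}{g_t}+\Rel_t(\mu_t)\le\E_\epsilon\Rel_t(\mu_{t-1}+2\epsilon g_t)\le\Rel_{t-1}(\mu_{t-1}).
\]
Summing over $t$ bounds the regret by $\Rel_0(0)=2\Rad_n(\U)$.
\end{proof}

\begin{lemma}\label{lem:scale}
Suppose that the predictions $w_t$ have regret at most $B$ against $\U$, and that $|\ip{w_t}{g_t}|\le L$. For each $\delta>0$ one can choose scalars $r_t$ online so that the predictions $r_tw_t$ satisfy
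\[
\Reg(\rho u)\le\delta+\rho B+C\rho L\sqrt n\Big(1+\sqrt{\log(1+\rho L\sqrt n/\delta)}\Big)\qquad\forall\rho\ge0,\ \forall u\in\U .
\]
\end{lemma}

\begin{proof}
Put $z_t=\ip{w_t}{g_t}$. The regret against $\rho u$ is at most $\rho B+\sum_t(r_t-\rho)z_t$. For $k\ge1$ let $\eta_k=k/(L\sqrt n)$, and define
\[
P_{t,k}=\frac{\delta\,2^{-k}\exp(-\eta_k\sum_{s\le t}z_s)}{\cosh(\eta_kL)^t},\qquad
r_t=\frac1L\sum_{k\ge1}P_{t-1,k}\tanh(\eta_kL).
\]
The series converges geometrically, since $P_{t,k}\le\delta2^{t-k}$. By convexity, $e^{-\eta z}\le\cosh(\eta L)-\frac zL\sinh(\eta L)$ for $|z|\le L$. It follows that $\sum_tr_tz_t\le\delta-\sum_kP_{n,k}$.

Let $x=-\sum_tz_t/(L\sqrt n)$, $\rho'=\rho L\sqrt n$ and $k=1+\lceil\sqrt{\log(1+\rho'/\delta)}\,\rceil$. Then $\delta2^{-k}e^{k^2}\ge\rho'$, and so
\[
P_{n,k}\ge\delta2^{-k}e^{kx-k^2/2}\ge\rho'e^{k(x-3k/2)}\ge\rho'(x-3k/2).
\]
Therefore $\sum_t(r_t-\rho)z_t\le\delta-P_{n,k}+\rho'x\le\delta+3k\rho'/2$.
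\end{proof}

\subsection{Proofs for Section~\ref{sec:oco}}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $D=C\log m$ be as in Lemma~\ref{lem:reg} below, and set $\Lambda=hD\sqrt n$. Write
\[
Y_t=(\|\mu_t\|_j)_{j\le m},\qquad\Psi_t=\max_{a\in\mathcal K}\{\ip a{Y_t}-\Lambda\mathcal R(a)\},\qquad\Delta=\Psi_n-\Psi_0,
\]
and let $a_n$ be a maximizer at time $n$. The \emph{profit} of a sequence of predictions is $-\sum_t\ip{w_t}{g_t}$. Let $P$ be the total profit of all copies of \textsc{Alg}. Let $P_i$ be the profit of predicting $v_{2^i\lfloor t/2^i\rfloor}$ in each round $t+1$. The profit of Algorithm~\ref{alg} is then $2P-\frac1h\sum_{i<h}P_i$.

\medskip\noindent\textbf{Movement of the radii.}
Let $s<t$, and evaluate the objective of time $t$ at $(a_s+a_t)/2$. By Lemma~\ref{lem:reg},
\[
\Psi_t\ge\tfrac12\Psi_t+\tfrac12\big(\Psi_s+\ip{a_s}{Y_t-Y_s}\big)+\Lambda V(a_t-a_s)^2/D^2 .
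\]
The choice of $u_{s,j}$ gives $\ip{a_s}{Y_t-Y_s}\ge\ip{v_s}{\mu_t-\mu_s}$. Cut $(0,n]$ at the multiples of $2^i$, and let $Q_i$ be the sum of $V(a_t-a_s)^2$ over the resulting intervals $(s,t]$. Summing over these intervals,
\begin{equation}\label{eq:move}
2\Lambda Q_i/D^2\le\Delta-P_i .
\end{equation}

\medskip\noindent\textbf{Growth of the objective.}
By optimality at time $t-1$, we have $\Psi_t-\Psi_{t-1}\le\ip{a_t}{Y_t-Y_{t-1}}$. Condition~1 with $k=1$, averaged over $\pm g$, gives $\|g\|_b\le V(b)$ for all $g\in\G$ and $b\ge0$. Hence
\[
\Delta\le\sum_tV(a_t-a_{t-1})+\sum_t\ip{a_{t-1}}{Y_t-Y_{t-1}}\le\sqrt{nQ_0}+\sum_t\ip{a_{t-1}}{Y_t-Y_{t-1}} .
\]
For $1\le s<n$, let $\ell(s)$ be the largest power of two dividing $s$, and put $d_s=a_s-a_{s-\ell(s)}$ and $s^+=\min\{s+\ell(s),n\}$. Also put $d_0=a_0$ and $0^+=n$. The binary expansion of $t-1$ shows that $a_{t-1}=\sum_{s:\,s<t\le s^+}d_s$. Using the regret bounds of the copies,
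\[
\sum_t\ip{a_{t-1}}{Y_t-Y_{t-1}}=\sum_s\ip{d_s}{Y_{s^+}-Y_s}
\le\sum_s\|\mu_{s^+}-\mu_s\|_{|d_s|}
\le P+\sum_sV(d_s)\sqrt{s^+-s}.
\]
The term $s=0$ is at most $2\sqrt n$. The intervals $(s,s^+]$ with $\ell(s)=2^i$ are disjoint, so by Cauchy--Schwarz their terms add up to at most $\sqrt{nQ_i}$. Thus
\[
\Delta\le P+2\sqrt n+2\sum_{i<h}\sqrt{nQ_i}.
\]

\medskip\noindent\textbf{Combining the bounds.}
By \eqref{eq:move} and the choice of $\Lambda$,
\[
2\sqrt{nQ_i}\le\frac{\Lambda Q_i}{hD^2}+\frac{nhD^2}\Lambda\le\frac{\Delta-P_i}{2h}+D\sqrt n .
\]
Substituting and rearranging gives $\Delta\le2P-\frac1h\sum_iP_i+4\sqrt n+2\Lambda$.

Now let $a\ge0$ with $V(a)\le1$, and let $w\in\W(a)$. Then $a+\one/m\in\mathcal K$. Since $0\le\mathcal R\le16$ and $\Psi_0\le0$, we get $\ip w{\mu_n}\le\Psi_n+16\Lambda\le\Delta+16\Lambda$. So Algorithm~\ref{alg} has regret at most $18\Lambda+4\sqrt n$ against $w$.

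At most $h+1$ copies run at any time, and each has $V(d_s)\le4$. Hence $|\ip{w_t}g|\le8(h+1)+2$. Lemma~\ref{lem:scale} with $\rho=V(a)$ extends the bound to all $a$.
\end{proof}

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass}, $0\le\mathcal R\le16$ on $\mathcal K$. Moreover, with $D=C\log m$,
\[
\tfrac12\mathcal R(a)+\tfrac12\mathcal R(a')-\mathcal R\big(\tfrac{a+a'}2\big)\ge V(a-a')^2/D^2\qquad\forall a,a'\in\mathcal K .
\]
\end{lemma}

\begin{proof}
Let $p=1+1/\log m$ and $F=V^2$. The coordinates of points in $\mathcal K$ lie in $[1/m,2]$, and on this interval $1/e\le x^{p-1}\le2$. This gives the first claim.

Let $z=(a+a')/2$, $d=|a-a'|/2\neq0$ and $y=z^p$. Let $\gamma\ge0$ be a subgradient of $F$ at $y$, and put $\Gamma=\sum_j\gamma[j]d[j]^2/z[j]$. Between $a[j]$ and $a'[j]$, the second derivative of $x^p$ is at least $1/(2ez[j]\log m)$. Therefore
\[
\tfrac12\big(a[j]^p+a'[j]^p\big)\ge y[j]+\frac{d[j]^2}{4ez[j]\log m}.
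\]
By convexity of $F$, the left side of the second claim is at least $\Gamma/(4e\log m)$. It remains to show that $V(d)^2=O(\Gamma\log m)$.

For $0\le b\le y$, condition~2 gives $F(b)\le F(y)-F(y-b)\le\ip\gamma b$. The coordinates with $d[j]<V(d)/(2m)$ contribute at most $V(d)/2$ to $V(d)$. The other coordinates have $d[j]/z[j]\in[V(d)/(4m),\,mV(d)]$. Split them into $O(\log m)$ groups $J$, on each of which $\theta_J/2\le d[j]/z[j]\le\theta_J$ for some $\theta_J$. Then $d\one_J\le e\theta_J\,y\one_J$, and so
\[
V(d\one_J)^2\le e^2\theta_J^2\sum_{j\in J}\gamma[j]y[j]\le8e^2\sum_{j\in J}\gamma[j]\,d[j]^2/z[j].
\]
By Cauchy--Schwarz, $V(d)\le2\sum_JV(d\one_J)=O(\sqrt{\Gamma\log m})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
With $\Phi_\kappa$ as in \eqref{eq:Phi}, let $F(b)=\sup_{\kappa>0}\kappa\Phi_\kappa(b)$. Runs of deterministic length show that $F\ge V_\star^2/4$. Cutting a run at the times $1,2,4,\dots$ gives
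\[
\E\|M_\tau\|_b\le V_\star(b)\Big(\Pp(\tau>0)+\sum_{i\ge0}2^{i/2}\,\Pp(\tau>2^i)\Big)\le5V_\star(b)\,\E\sqrt\tau,
\]
and hence $F\le25V_\star^2/4$.

Stretching shows that $\Phi_{\kappa'}\ge\lfloor\kappa/\kappa'\rfloor\Phi_\kappa$ for $\kappa'\le\kappa$. It follows that $F=\lim_{\kappa\to0}\kappa\Phi_\kappa$. Each $\Phi_\kappa$ is superadditive by \eqref{eq:concat}, so $F$ is too. The function $F$ is also monotone and convex. It is homogeneous of degree two because $\Phi_\kappa(sb)=s\Phi_{\kappa/s}(b)$.

Thus $V(b)=4\sqrt{F(|b|)}$ is a monotone norm that satisfies condition~2, and $2V_\star\le V\le10V_\star$ on $\R_+^m$. Lemma~\ref{lem:relax}, applied to $\W(b)$ with $L=\Rad_1(\W(b))\le V(b)$, gives condition~1.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sup}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be the largest perfect square below $m^{1/7}$. We take $m$, and hence $T$, to be large. Set
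\[
R=\Big\lfloor\frac{\log T}{\log\log T}\Big\rfloor,\qquad H=RT,\qquad q=\lceil2R\log^2T\rceil,\qquad P=6q(H+1).
\]
We will divide all functions by $\sqrt T$ at the end.

\medskip\noindent\textbf{Functions.}
Let $\X$ be the set of sign strings of length less than $H$. Write each $t\in[H]$ as $t=(r-1)T+s$, with stage $r\in[R]$ and position $s\in[T]$. For $k\in[T]$, let $\kappa_k(t)=1/(s-k)$ if $s-k\ge\sqrt T$, and $\kappa_k(t)=0$ otherwise. Then
\begin{equation}\label{eq:kernel}
\sum_k\kappa_k(t)\le\log T,\qquad\sum_k\kappa_k(t)^2\le\frac2{\sqrt T},\qquad
\sum_{k,t}\kappa_k(t)=R\sum_{i=\sqrt T}^{T-1}\frac{T-i}i\ge\frac{H\log T}4 .
\end{equation}
For a path $\omega\in\{\pm1\}^H$, define $f_{k,\omega}(\omega_{1:t-1})=\kappa_k(t)\,\omega_t$ for $t\in[H]$, and let $f_{k,\omega}$ vanish elsewhere.

\medskip\noindent\textbf{Classes.}
Give each sign string $x$ of length at most $H$ a codeword $\chi(x)\in[q]^P$, such that the codewords of distinct strings agree in at most $2P/q$ places. Such a code exists. For independent uniform codewords, the Chernoff bound shows that each of the fewer than $2^{2H+1}$ pairs fails with probability at most $e^{-P/(3q)}=e^{-2(H+1)}$.

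For $k\in[T]$ and $p\in[P]$, define the label
\[
z(k,p,\omega)=\big(\chi(\omega_{1:(r-1)T+k})[p]\big)_{r\in[R]}\in[q]^R .
\]
For each triple $(k,p,z)\in[T]\times[P]\times[q]^R$, let
\[
\W_{k,p,z}=\{0\}\cup\{f_{k,\omega}:z(k,p,\omega)=z\}.
\]
There are $TPq^R\le T\cdot T^2\cdot T^4\le m$ such classes, and we pad with copies of $\{0\}$. For a path $\xi$, let $a_\xi$ equal $1/P$ at the triples $(k,p,z(k,p,\xi))$ and zero elsewhere. Let $A=\{a_\xi:\xi\in\{\pm1\}^H\}$.

\medskip\noindent\textbf{Complexity of one model.}
Fix $\xi$. Every $f\in\W(a_\xi)$ has the form
\[
f=\frac1P\sum_{k,p}f_{k,\omega^{k,p}},\qquad z(k,p,\omega^{k,p})=z(k,p,\xi),
\]
where some terms may be absent. By \eqref{eq:kernel}, $|f|\le\log T$.

Let $d=d(k,p)$ be the first index at which $\omega^{k,p}$ differs from $\xi$, or $\infty$ if there is none. Each nonzero value of the term $(k,p)$, at an index $t$ in stage $r$, is of exactly one of three types:
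\[
\text{(1) } t\le d,\qquad\text{(2) }(r-1)T+k<d<t,\qquad\text{(3) }d\le(r-1)T+k .
\]
Write $f=f^{(1)}+f^{(2)}+f^{(3)}$ accordingly.

\emph{Type 3.} Fix a string $x$ of length $t-1$ and an index $k$. Suppose that the term $(k,p)$ has a value of type 3 at $x$. Then the prefixes of $x$ and $\xi$ of length $(r-1)T+k$ are distinct, but their codewords agree in place $p$. This happens for at most $2P/q$ values of $p$. Hence $\|f^{(3)}\|_{\ell_\infty}\le(2/q)\log T$. We also have $\|f^{(3)}\|_{\ell_1}\le H\log T$, and so
\[
\|f^{(3)}\|_{\ell_2}^2\le2RT\log^2T/q\le T .
\]

\emph{Type 2.} Let $\theta_{k,d}$ be the fraction of $p\in[P]$ for which the term $(k,p)$ is present and $d(k,p)=d$. Then $\sum_d\theta_{k,d}\le1$. Let $d=(r-1)T+s_0$ and $t=(r-1)T+s$, with $s>s_0$. Consider the strings of length $t-1$ that first differ from $\xi$ at $d$. On this set, $f^{(2)}$ has $\ell_1$ norm at most $\sum_{k<s_0}\theta_{k,d}/(s-k)$. As $(d,t)$ varies, these sets are disjoint and cover the support of $f^{(2)}$.

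Hilbert's inequality states that $\sum_{v\ge1}\big(\sum_{u\ge1}x_u/(u+v)\big)^2\le\pi^2\sum_ux_u^2$. Applying it with $u=s_0-k$ and $v=s-s_0$,
\[
\|f^{(2)}\|_{\ell_2}^2\le\sum_d\sum_{s>s_0}\Big(\sum_{k<s_0}\frac{\theta_{k,d}}{s-k}\Big)^2\le\pi^2\sum_{k,d}\theta_{k,d}^2\le\pi^2T .
\]
On any tree, $\E\|M_n\|_{\ell_2}\le\sqrt n$. So types 2 and 3 together contribute at most $(\pi+1)\sqrt{nT}$ to $\Comp(a_\xi)$.

\emph{Type 1.} The type 1 part of a term is determined by $k$ and $d$. Hence $f^{(1)}\in\sum_k\mathrm{conv}(\mathcal H_k)$, where $\mathcal H_k$ is a set of at most $H+2$ functions that depends only on $\xi$ and $k$. Each $\varphi\in\mathcal H_k$ satisfies $|\varphi(x)|\le\kappa_k(|x|+1)$, where $|x|$ is the length of $x$.

Consider a tree with points $x_1,\dots,x_n$, and let $\eta>0$. For each $\varphi$, the variable $\exp\big(\eta\ip\varphi{M_n}-\frac{\eta^2}2\sum_i\varphi(x_i)^2\big)$ has mean at most $1$. Summing over $\varphi$ and applying Jensen's inequality,
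\[
\E\max_{\varphi\in\mathcal H_k}\ip\varphi{M_n}\le\frac{\log(H+2)}\eta+\frac\eta2\,\E\sum_{i=1}^n\kappa_k(|x_i|+1)^2 .
\]
Sum over $k$, use \eqref{eq:kernel}, and optimize $\eta$. Type 1 then contributes at most $2\big(n\sqrt T\log(H+2)\big)^{1/2}$, which is at most $\sqrt{nT}$ for large $T$. Altogether,
\[
\Comp(a_\xi)\le(\pi+2)\sqrt{nT}\le6\sqrt{nT}.
\]

\medskip\noindent\textbf{The adversary.}
Let $n\ge m$. Then $n\ge H$, so $b=\lfloor n/H\rfloor\ge n/(2H)$. For $t=1,\dots,H$, Nature presents the point $\omega_{1:t-1}$ for $b$ rounds with independent uniform labels. It then sets $\omega_t$ to the sign of the sum of these labels, breaking ties arbitrarily. Any remaining rounds use a fixed point and fresh uniform labels.

The function $f=\sum_kf_{k,\omega}$ belongs to $\W(a_\omega)$. By Khintchine's inequality and \eqref{eq:kernel},
\[
\E\sum_{i=1}^ny_if(x_i)\ge\sqrt{b/2}\cdot\frac{H\log T}4\ge\frac{\sqrt R\log T}8\sqrt{nT}.
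\]
Now divide all functions by $\sqrt T$. This gives the first claim of the theorem. For the second, $|f|\le1$ implies that the comparator has loss $n-\sum_iy_if(x_i)$, while every learner has expected loss at least $n$. The expected regret is therefore at least
\[
\tfrac18\sqrt R\,\log T\,\sqrt n\ \ge\ c\lambda_m\sqrt n .
\]
The examples were generated independently of the learner, so some fixed sequence of examples attains this bound.
\end{proof}

\end{document}
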